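# Age and Value of Multi-Class Updates with Finite Monitor Memory: A Sharp Worst-Case Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blocking server turns samples into updates for a monitor that can store $b$ of them, including the newest. Each sample independently belongs to one of finitely many classes, revealed on delivery. The class fixes a processing time distribution with finite variance and a value function that decays to zero with age. The monitor earns the value of its best stored update, and the controller may remember the classes and time stamps of discarded ones. We show that the worst-case fraction of the value of information (VoI) lost relative to unlimited memory is exactly $1/2$ for $b=1$ and is $(1+o(1))/(2b)$ as $b\to\infty$. Every pair of age of information (AoI) and VoI achievable with unlimited memory can be matched to within factors $1+O(1/b)$. Two slots match it to within absolute constants, and one slot does not. These bounds are uniform over the classes, values and processing times. With constant processing time, exponential decay and at-will sampling, the loss is instead exponentially small in $b$.

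## I. Introduction

Consider a monitor that receives processed camera frames. One frame raises an urgent alert that is soon out of date. Another gives a coarse description that remains useful for a long time. A third shows nothing of interest. The frames take different times to process, and the kind of a frame is known only after processing. At such a monitor, the newest update need not be the most valuable one.

Arafa and Yates [1] introduced this multi-class model and optimized a weighted combination of AoI and VoI. In their system each delivery overwrites the previous update. A valuable update can therefore be protected only by idling the server, which costs both freshness and new samples. Their tradeoff thus reflects two limitations: the server is slow, and the monitor forgets.

A monitor that never forgets earns the upper envelope of all delivered value curves. Curves of different classes cross, so arbitrarily many old updates may lie on the future part of this envelope. This leads us to ask

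*how many updates must a monitor store to approach the age–value tradeoff of unlimited memory?*

For the blocking server and i.i.d. samples of [1], with values that decay to zero, we obtain three answers.

- To keep a fraction $1-\epsilon$ of the optimal VoI in every system, $(1+o(1))/(2\epsilon)$ slots are necessary and sufficient. With $O(1/\epsilon)$ slots, the whole AoI–VoI region is preserved to relative error $\epsilon$.
- With two slots, an explicit policy matches every achievable pair up to a factor $12$ in age and $4$ in value. One slot guarantees half of the optimal value, but no constant-factor guarantee on age and value together.
- The slow $1/b$ convergence relies on variable processing times. With constant processing time, exponential decay and at-will sampling, $O(\log(1/\epsilon))$ slots suffice for VoI.

Throughout, memory counts stored updates. The controller's record of past classes and time stamps is not limited.

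### A. Related Work

AoI was introduced in [2], nonlinear age and value were studied in [3], and optimal waiting in [4]. Recent work optimizes waiting jointly with preemption [5]. In these models the freshest update is the best one, so one slot is enough. In [6], the values of all received packets are added. The closest work is [1], whose model is our case $b=1$.

Our factor $1/2$ uses the threshold argument of the classical prophet inequality [7], [8]. Versions with perishable goods, temporary commitments and decaying rewards appear in [9]–[11]. For a single decision with $b$ choices, of which the best counts, a loss of $1/(b+1)$ was obtained in [12] and improved to $\frac32e^{-b/6}$ in [13]. Our converse shows that no such exponential improvement is possible for multi-class updates.

Keeping one representative per value level is an idea from sliding-window algorithms, where the storage grows with the logarithm of the value range [14]. We remove this dependence by controlling the server and by giving extra slots to high levels. We also use the fact that pushing intervals apart cannot shrink their union, the elementary one-dimensional case of the Kneser–Poulsen problem [15]. The versions of these facts that we need are proved below.

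### B. Notation

We write $[x]^+=\max(x,0)$ and use $|\cdot|$ for Lebesgue measure. The letter $C$ and all constants in $O(\cdot)$ are absolute.

## II. System Model

Sample $k$ has class $i_k\in\{1,\dots,M\}$ and processing time $Y_k$, and the pairs $(i_k,Y_k)$ are i.i.d. A class $i$ update of age $\tau$ has value $\nu_i(\tau)$. Each $\nu_i:[0,\infty)\to[0,\infty)$ is nonincreasing and right-continuous and tends to zero. Value functions of the form $\nu_i(0)e^{-\alpha_i\tau}$ with $\alpha_i>0$ are called *exponential*. To exclude the trivial case, we assume $\mathbb P(\nu_{i_k}(Y_k)>0)>0$.

Sample $k$ is admitted at time $S_k$, with $S_1=0$. It is delivered at $D_k=S_k+Y_k$, when its class is revealed. The server then blocks arrivals for a controlled time $W_k\ge0$ and admits the next one. Arrivals are Poisson with rate $\lambda$, so this takes a further independent exponential time $X_k$. The *generate-at-will* case $\lambda=\infty$ has $X_k=0$. Thus

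$$G_k\triangleq S_{k+1}-S_k=Z_k+W_k,\qquad Z_k\triangleq Y_k+X_k .$$

We assume $\mu\triangleq\mathbb E[Z]>0$ and $\sigma^2\triangleq\mathbb E[Z^2]<\infty$.

At each delivery, a monitor with $b$ slots stores the new update and at most $b-1$ of those it already holds. Discarded updates cannot be recovered. For $D_k\le t<D_{k+1}$, the age and value are

$$\Delta(t)=t-S_k,\qquad V(t)=\max_{j\text{ stored}}\nu_{i_j}(t-S_j),$$

and $V(t)=0$ before $D_1$. A *policy* chooses the waits and the stored updates from past observations and independent randomness, with $\mathbb E[W_k^2]<\infty$.

Define

$$T_N=\sum_{k=1}^N\mathbb E[G_k],\qquad Q_N=\sum_{k=1}^N\mathbb E[G_k^2],\qquad U_N=\mathbb E\int_0^{S_{N+1}}V(t)\,dt .$$

The age accumulated over $[D_k,D_{k+1})$ is $\frac12(G_k+Y_{k+1})^2-\frac12Y_k^2$, and $Y_{k+1}$ is independent of $G_k$. Also, $V(t)$ is bounded. The long-term averages of [1] can therefore be written as

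$$\overline{\mathtt{AoI}}=\mathbb E[Y]+\limsup_{N\to\infty}\frac{Q_N}{2T_N},\qquad \overline{\mathtt{VoI}}=\limsup_{N\to\infty}\frac{U_N}{T_N}. \tag{1}$$

## III. Problem Formulation and Objective

For $b\in\{1,2,\dots,\infty\}$, let $\mathcal R_b$ be the closure of the set of pairs $(A,V)$ for which some $b$-slot policy has $\overline{\mathtt{AoI}}\le A$ and $\overline{\mathtt{VoI}}\ge V$. The problem in [1] is to minimize $(1-\beta)A-\beta V$ over $\mathcal R_1$.

Let $V_b$ be the supremum of $\overline{\mathtt{VoI}}$ over $b$-slot policies. Our objective is to compare $\mathcal R_b$ with $\mathcal R_\infty$ and to determine

$$\epsilon_b\triangleq\sup\Big(1-\frac{V_b}{V_\infty}\Big),$$

where the supremum is over all systems of Section II.

## IV. Main Result

We state the results in Section IV-A and interpret them in Section IV-B. The examples in Section V prove the converses. Achievability is derived in Section VI.

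### A. Solution Summary

For a level $v>0$, let

$$L_k(v)=\big|\{\tau\ge Y_k:\nu_{i_k}(\tau)>v\}\big| .$$

This is a bounded random variable. After delivery, update $k$ exceeds $v$ exactly on $[D_k,D_k+L_k(v))$. Define

$$\ell(v)=\mathbb E[L_k(v)],\qquad H(v)=\int_v^\infty \ell(u)\,du=\mathbb E\int_{Y_k}^\infty[\nu_{i_k}(\tau)-v]^+d\tau .$$

For a sampling rate $r>0$, let $\psi(r)$ be the unique positive solution of

$$rH(\psi)=\psi. \tag{2}$$

The function $\psi$ is continuous and increasing, because it is the inverse of $v/H(v)$. We put $\theta=\psi(1/\mu)$.

**Theorem 1.** *For every system of Section II, every $b\ge2$ and $\kappa\in[1,b]$, and every $(A,V)\in\mathcal R_\infty$ with $V\ge0$,*

$$\Big(\big(1+\tfrac{C\kappa}{b}\big)A,\ \ \big(1-\tfrac{1+1/\kappa}{2b}-\tfrac{C\ln b}{b^{5/4}}\big)V\Big)\in\mathcal R_b. \tag{3}$$

*Moreover, $\epsilon_1=1/2$, and for $b\ge2$,*

$$\frac1{2b+3}\ \le\ \epsilon_b\ \le\ \min\Big\{\frac1{2b}+\frac{C\ln b}{b^{5/4}},\ \frac{1+\ln(b+2)}{b-1}\Big\}. \tag{4}$$

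*The lower bounds hold already for generate-at-will systems with exponential value functions.*

The next theorem describes $\mathcal R_\infty$ explicitly, up to constants.

**Theorem 2.** *In any system of Section II, let $A$ be a feasible age, meaning $(A,0)\in\mathcal R_\infty$. Put*

$$r_A=\min\Big\{\frac1\mu,\ \frac{2(A-\mathbb E[Y])}{\sigma^2}\Big\}.$$

*Then every $(A,V)\in\mathcal R_\infty$ has $V\le2\psi(r_A)$, while $\big(12A,\ \psi(r_A)/2\big)\in\mathcal R_2$. In particular, $(A,V)\in\mathcal R_\infty$ implies $(12A,V/4)\in\mathcal R_2$. This implication fails for $\mathcal R_1$, whatever positive constants replace $12$ and $4$.*

**Theorem 3.** *If $Y$ is constant, $\lambda=\infty$ and the value functions are exponential, then $V_b\ge(1-Ce^{-b/5})V_\infty$.*

### B. Discussion

Taking $\kappa=1$ in (3) gives relative error $O(1/b)$ in both coordinates. Hence $b$ slots match the weighted objective of any pair $(A,V)\in\mathcal R_\infty$ with $V\geq 0$ to within $O(1/b)\,((1-\beta)A+\beta V)$. Taking $\kappa=b^{1/4}$ gives the sharp value constant, while the age grows by a factor of only $1+O(b^{-3/4})$.

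The construction treats three bands of values differently. Nearly all slots track equally spaced levels between $0$ and about $\psi$, and rounding to these levels causes the loss $1/(2b)$. Higher levels are rarely crowded, so $o(b)$ slots serve them with loss $o(1/b)$. The very highest values are kept apart in time by postponing the server's schedule.

By Theorem 2, once a second slot is available, an age constraint affects value only through the sampling rate $r_A$, up to constants. This rate is maximal at the zero-wait age $\mathbb E[Y]+\sigma^2/(2\mu)$. Two slots therefore earn $V_\infty/4$ within $12$ times that age.

The worst case uses both features of the multi-class model. If the value functions are exponential with a common rate, their curves never cross and two slots lose nothing. If the rates differ but processing time is constant and sampling is at will, Theorem 3 applies. The $1/b$ loss arises when a burst of fast updates precedes a processing time of unknown length.

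Theorem 1 converts a given unlimited-memory policy into a $b$-slot policy. It does not compute an optimal unlimited-memory policy. For moderate $b$, the second bound in (4) is the useful one. Preemption and correlated classes are not covered.

## V. Examples: Worst-Case Systems

Both examples have $\lambda=\infty$, exponential value functions and a large integer parameter $R$. Terms $o(1)$ refer to $R\to\infty$. We use

$$\max(F,B)\ge F+[B-1]^+\qquad\text{for }F\le1. \tag{5}$$

### A. One Slot

Let $Y\equiv1$. Classes 1 and 2 each have probability $1/R$, with

$$\nu_1(\tau)=e^{-\tau/R^2},\qquad \nu_2(\tau)=R^2e^{-R(\tau-1)}.$$

All other samples have value zero.

Use zero wait and unlimited memory. In the long run the newest class 1 update has mean age $O(R)$, and so mean value $1-o(1)$. A class 2 update exceeds $1$ for a time $2(\ln R)/R<1$, and the integral of its excess over $1$ is $R-o(1)$. These intervals are disjoint, so (5) gives $V_\infty\ge2-o(1)$.

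With one slot, update $k$ is held for time $G_k\ge1$. Its accumulated value minus $G_k$ is at most $0$ for class 1, $R-1$ for class 2, and $-1$ otherwise. The mean is at most $1/R$. Thus $V_1\le1+1/R$, and $\epsilon_1\ge1/2$.

Now set $\nu_2\equiv0$. Zero wait gives $(3/2,\,1-o(1))\in\mathcal R_\infty$. With one slot, Cauchy–Schwarz and $N\le T_N$ give

$$U_N\le\sum_{k\le N}\mathbb E[G_k\mathbf 1\{i_k=1\}]\le\sqrt{Q_NT_N/R}.$$

Every $(A,V)\in\mathcal R_1$ therefore has $V\le\sqrt{2A/R}$. This proves the last claim of Theorem 2.

### B. Any Number of Slots

Fix $n\ge3$. For $j=1,\dots,n$, put

$$t_j=R^{2j},\qquad v_j=\frac{n+1-j}{n},\qquad\text{and let}\qquad \varphi=\frac{(n+1)^2}{2n^2}\cdot\frac b{b+1}<1 .$$

There are $n$ slow classes and $n$ fast classes.

- Slow class $j$ has processing time $t_j$ and probability $1/t_j$. Its value is zero if $j<n$. Slow class $n$ has value $he^{-(\tau-t_n)}$, where $h=(1-\varphi)nt_n$.
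- Fast class $j$ has processing time zero and value $v_je^{-\tau/(Rt_j)}$. The fast classes share the remaining probability equally.

Thus $\mu=n$. Let $F(t)\le1$ be the value of the best stored fast update.

*Upper bound with $b$ slots.* Slow updates contribute expected accumulated value at most $h/t_n=(1-\varphi)n$ per sample.

When sample $k$ is admitted, the stored fast classes form a set $\{j_1<\dots<j_s\}$ with $s\le b$. This set is independent of the class of sample $k$. Let $g(j)=\max\{v_{j_l}:j_l\ge j\}$, with $\max\emptyset=0$.

Suppose sample $k$ has slow class $j$. During its processing, the envelope of stored fast classes below $j$ has integral at most $t_j/R$. The other stored fast classes have value at most $g(j)$. Given the stored set, therefore,

$$\mathbb E\int_{S_k}^{D_k}F(t)\,dt\le\sum_{j=1}^n g(j)+\frac nR .$$

Let $d_1,\dots,d_{s+1}$ be the successive differences of $0,j_1,\dots,j_s,n+1$. By Cauchy–Schwarz,

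$$\sum_jg(j)=\frac1n\sum_{l<l'}d_ld_{l'}=\frac{(n+1)^2-\sum_ld_l^2}{2n}\le n\varphi .$$

During waits we use $F\le1$. Altogether,

$$U_N\le Nn(1+1/R)+\sum_{k\le N}\mathbb E[W_k]\le(1+1/R)\,T_N,$$

so $V_b\le1+1/R$.

*Lower bound with unlimited memory.* Use zero wait. For $k>R$, with probability $1-o(1)$ the $R$ samples before sample $k$ are all fast and include every fast class. They then all have age zero at $S_k$. If sample $k$ has slow class $j$, we have $F\ge v_je^{-1/R}$ throughout its processing. Hence $F$ accumulates at least $\sum_jv_j-o(1)=(n+1)/2-o(1)$ per sample.

An update of slow class $n$ exceeds $1$ for time $\ln h<t_n$, so these intervals are disjoint. The integral of its excess over $1$ is $h-1-\ln h$. By (5),

$$V_\infty\ge1-\varphi+\frac{n+1}{2n}-o(1).$$

Letting $R\to\infty$ and then $n\to\infty$, the right side tends to $1+1/(2b+2)$. Hence $\epsilon_b\ge1/(2b+3)$.

## VI. Derivation of Theorems 1–3

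### A. Reduction to Episodes

An *episode* is a policy that starts with an empty monitor and stops just before an admission. Let $T,Q,U$ be its expected duration, sum of squared gaps, and accumulated value. We require $Q$ and the expected number of samples to be finite. We call $Q/(2T)$ its *excess age* and $U/T$ its *value rate*. Three facts follow from (1).

1. Repeating a $b$-slot episode independently gives $(\mathbb E[Y]+Q/(2T),\,U/T)\in\mathcal R_b$, by the renewal-reward theorem. Updates left from the previous episode can only add value.
2. Choosing at random between two episodes gives any convex combination of their pairs.
3. Given $(A,V)\in\mathcal R_\infty$ and $\varepsilon>0$, some episode with a fixed number of samples has excess age at most $A-\mathbb E[Y]+\varepsilon$ and value rate at least $V-\varepsilon$. To obtain it, truncate a suitable policy far along a subsequence attaining its VoI. The same truncation approaches $V_\infty$.

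Since the regions are closed, it suffices to start from a *base episode* with unlimited memory and a fixed number $N$ of samples. For this episode write

$$a=\frac Q{2T},\qquad V=\frac UT,\qquad r=\frac NT,\qquad\psi=\psi(r).$$

From $G_k\ge Z_k$ and $Q\ge T^2/N$,

$$r\mu\le1,\qquad r\sigma^2\le2a,\qquad 1/r\le2a,\qquad\text{and hence}\quad\mu\le\sigma\le2a. \tag{6}$$

At any time, the value is at most $\psi$ plus the sum of the excesses over $\psi$ of all delivered updates. Thus $U\le\psi T+NH(\psi)=2\psi T$, and

$$V\le2\psi\le2\theta. \tag{7}$$

Since $\ell$ is nonincreasing, (2) also gives

$$r\ell(v)\le\frac{\psi}{v-\psi},\qquad v>\psi. \tag{8}$$

The one-sample episode with wait $L_1(\theta)$ needs one slot. It has expected duration $\mu+\ell(\theta)$ and accumulates at least $H(\theta)+\theta\ell(\theta)=\theta(\mu+\ell(\theta))$. Therefore

$$\theta\le V_1\le V_\infty\le2\theta. \tag{9}$$

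Together with Section V-A, this proves $\epsilon_1=1/2$.

### B. Pauses

We want to postpone the base schedule until each update has fallen to a level $w$. Long idle periods would increase the age too much, so we fill them with extra samples.

Fix $w>0$ and $\kappa\ge1$. Put $c=2a\kappa$ and $x=r\ell(w)$. The *$(w,\kappa)$-paused episode* runs as follows. After base update $k$, let $\rho_k=L_k(w)-c\lfloor L_k(w)/c\rfloor$.

1. Use the controlled wait $W_k+\rho_k$.
2. Process $\lfloor L_k(w)/c\rfloor$ *filler* samples, each followed by the controlled wait $c$.
3. Proceed to the next base sample, or stop if $k=N$.

Here $W_k$ is computed exactly as in the base episode, ignoring the fillers and the inserted time. Fillers occupy only the slot of the newest update. A sample is designated as base or filler before it is admitted, so the base samples keep their joint law.

The delay $P_k$ inserted after update $k$ is at least $L_k(w)$. A *plain pause* instead adds $P_k=L_k(w)$ to the wait and uses no fillers.

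Primes denote quantities of the paused episode. We write $V^*(t)$ for the maximum value of all base updates delivered in it by time $t$.

**Lemma 1.** *For either kind of pause:*

*(a) At most one base update exceeds $w$ at any time, and none does after the episode ends.*

*(b) The expected integral of $V^*$ over the episode is at least $U$.*

*(c) A plain pause has $T'=(1+x)T$. A $(w,\kappa)$-pause has*

$$(1+x)T\le T'\le\big(1+(1+\tfrac1\kappa)x\big)T,\qquad a'\le\frac{1+2\sqrt{\kappa x}+5\kappa x}{1+x}\,a\le6\kappa a .$$

*Proof.* Part (a) follows from $P_k\ge L_k(w)$.

For (b), fix a sample path and a level $v$. Call a time covered if some delivered base update exceeds $v$ at that time. Insert the delays one at a time.

Inserting $P_k$ changes nothing before $D_k$. From $D_k$ onward, the first $k$ updates cover an interval $[D_k,e)$ with $e\ge D_k$. Let $B$ be the set covered by later updates, and let $S$ be the end of the episode. The insertion shifts both by $P_k$. The uncovered measure after $D_k$ changes from $|[e,S)\setminus B|$ to

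$$|[e,S+P_k)\setminus(B+P_k)|=|[e-P_k,S)\setminus B|\le|[e,S)\setminus B|+P_k .$$

The episode becomes longer by $P_k$, so its covered measure does not decrease. Integrating over $v$ proves (b).

For (c), the plain case is immediate. With fillers, $\mathbb E[P_k\mid L_k]=L_k+\lfloor L_k/c\rfloor\mu$, and $\mu/c\le1/\kappa$ by (6). This gives the bounds on $T'$.

A filler gap has second moment at most $(\sigma+c)^2\le4c^2$, and the expected number of fillers is at most $xT/c$. Also $\sum_k\mathbb E[\rho_k^2]\le cxT$. Minkowski's inequality gives

$$Q'\le\big(\sqrt Q+\sqrt{cxT}\big)^2+4cxT=2aT\big(1+2\sqrt{\kappa x}+5\kappa x\big).$$

Divide by $2T'\ge2(1+x)T$. Finally, $1+2\sqrt{\kappa x}+5\kappa x\le2+6\kappa x\le6\kappa(1+x)$. ∎

### C. Registers

A *$(v,m)$-register* uses $m$ slots. It holds the $m$ base updates delivered so far that have the latest expiry times $D_k+L_k(v)$, with ties broken by index. The expiry time is known on delivery, so the register can be maintained online. The updates that currently exceed $v$ expire later than all others. Hence:

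- **(R1)** If some base update exceeds $v$, then an update in the register does.
- **(R2)** If at most $m$ base updates exceed $v$, then all of them are in the register.

Define the *holding episode* to be the $(\psi,\kappa)$-paused episode with one $(\psi,1)$-register. It needs two slots. By Lemma 1(a) and (R2), it accumulates at least

$$N\big(H(\psi)+\psi\ell(\psi)\big)=\psi\,(1+r\ell(\psi))\,T .$$

By Lemma 1(c), it has

$$\text{excess age}\le6\kappa a,\qquad\text{value rate}\ge\frac{\psi}{1+1/\kappa}. \tag{10}$$

### D. Storing the Envelope

**Lemma 2.** *Let $n,m,I$ be positive integers and let $\eta>0$. Put $u=(1+\eta)\psi$ and $w=2^Iu$. With $2+n+(2m-1)I$ slots, the $(w,\kappa)$-paused episode can achieve a value rate of at least $U/T'-\delta\psi$, where*

$$\delta=\frac{1+\eta}{2n}+\frac{3+1/\eta}{m^2}.$$

*Proof.* Let $\xi$ be uniform on $[0,1)$ and independent of everything else. Put $u_q=2^qu$. Besides the newest update, keep:

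- a $((j-\xi)u/n,\,1)$-register for $j=1,\dots,n$;
- for each $q=0,\dots,I-1$, a $(u_q,m)$-register, and a $(u_q(1+j/m),\,1)$-register for $j=1,\dots,m-1$;
- a $(w,1)$-register.

Neither the server's schedule nor $V^*$ depends on $\xi$. We bound the loss $V^*(t)-V(t)$ in three bands.

*Low band: $V^*(t)\le u$.* Consider the largest point of the grid $\{(j-\xi)u/n:j\in\mathbb Z\}$ strictly below $V^*(t)$. It has $j\le n$, so it is either a register level or nonpositive. In both cases $V(t)$ is at least this point, by (R1). Its distance from $V^*(t)$ is uniform on $(0,u/n]$. The expected integrated loss in this band is thus at most $T'u/(2n)$.

*Middle band: $u_q<V^*(t)\le2u_q$.* Let $J_q(t)$ count the base updates exceeding $u_q$. If $J_q(t)\le m$, there is no loss, by (R2). Otherwise (R1) bounds the loss by the spacing $u_q/m$. In both cases,

$$V^*(t)-V(t)\le\frac{u_qJ_q(t)}{m^2}.$$

The expected integral of $J_q$ is at most $N\ell(u_q)=Tr\ell(u_q)$. By (8), $u_0r\ell(u_0)\le(1+1/\eta)\psi$. For the remaining terms, monotonicity of $\ell$ gives

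$$\sum_{q\ge1}u_q\,r\ell(u_q)\le2r\sum_{q\ge1}\int_{u_{q-1}}^{u_q}\ell(v)\,dv\le2rH(\psi)=2\psi .$$

The expected integrated loss in this band is therefore at most $T\psi(3+1/\eta)/m^2$.

*High band: $V^*(t)>w$.* There is no loss, by Lemma 1(a) and (R2).

Subtract these losses from the bound in Lemma 1(b) and divide by $T'\ge T$. ∎

### E. Proof of Theorem 1

For $b$ below any absolute constant, (3) holds after enlarging $C$. Indeed, its value coordinate is then nonpositive, and age does not depend on memory. For large $b$, take

$$m=\lceil b^{3/4}\rceil,\qquad I=\lceil5\log_2b\rceil,\qquad\eta=b^{-1/4},\qquad n=b-2-(2m-1)I .$$

The episode of Lemma 2 then uses $b$ slots, and

$$\delta=\frac1{2b}+O\big(b^{-5/4}\ln b\big).$$

By (8), $x=r\ell(w)\le1/(2^I-1)\le2b^{-5}$, so $\kappa x\le2b^{-4}$. By Lemmas 1 and 2, this episode has

$$\text{excess age}\le\big(1+O(b^{-2})\big)a,\qquad\text{value rate}\ge(1-2x)V-\delta\psi. \tag{11}$$

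The error $\delta\psi$ need not be small relative to $V$. We cancel it by giving a fraction $f=(1+1/\kappa)\delta<1$ of the time to the holding episode. By (10) and (11), the mixture has value rate at least

$$(1-f)\big((1-2x)V-\delta\psi\big)+\delta\psi\ \ge\ (1-f-2x)V .$$

Its excess age is at most $(1+O(b^{-2})+6\kappa f)a=(1+O(\kappa/b))a$. This proves (3). Taking $\kappa=b^{1/4}$ and $V\to V_\infty$ gives the first upper bound in (4).

For the second upper bound, let $b\ge2$ and $d=\ln(b+2)/(b-1)<2$. Use a plain pause at $w=(b+1)\psi$, so that $x\le1/b$ by (8). With $\xi$ uniform as before, keep one-slot registers at the levels

$$\psi\big(e^{(j-\xi)d}-1\big),\qquad j=1,\dots,b-1 .$$

An update exceeding $w$ is the newest one, so it is stored. If $V^*(t)\le w$, apply the low-band argument to $\ln(1+V^*(t)/\psi)$. The rounding distance is uniform on $(0,d]$, which gives

$$\mathbb E_\xi[V(t)]+\psi\ge(1-d/2)\big(V^*(t)+\psi\big).$$

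By Lemma 1, the value rate is at least $(1-d/2)(1-1/b)V-d\psi/2$. Let $V\to V_\infty$ and use $\psi\le\theta\le V_\infty$ from (9). This gives $\epsilon_b\le d+1/b$, which implies the second upper bound. The lower bound was proved in Section V-B. ∎

### F. Proof of Theorem 2

Put $\bar a=A-\mathbb E[Y]$. Approximate $(A,V)\in\mathcal R_\infty$ by base episodes with $a\le\bar a+\varepsilon$. By (6), their rates satisfy

$$\frac1{2(\bar a+\varepsilon)}\le r\le r_{A+\varepsilon}.$$

Let $\varepsilon\to0$. Then (7) and the continuity of $\psi$ give $V\le2\psi(r_A)$. We also obtain $1/r_A\le2\bar a$.

Now take as base episode a single sample followed by the constant wait $1/r_A-\mu\ge0$. Its rate is $r_A$, and its excess age is

$$\frac{r_A}2\Big(\operatorname{Var}(Z)+\frac1{r_A^2}\Big)\le\frac{r_A\sigma^2}2+\frac1{2r_A}\le2\bar a .$$

By (10) with $\kappa=1$, its holding episode has excess age at most $12\bar a$ and value rate at least $\psi(r_A)/2$. This episode uses two slots. The failure with one slot was shown in Section V-A. ∎

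### G. Proof of Theorem 3

Scale time so that $Y\equiv1$. Then $H(\theta)=\theta$. We may assume $b\ge3$.

Take a base episode with value rate at least $V_\infty-\varepsilon$. Replace each wait $W$ by the wait $W-\lfloor W\rfloor$ followed by $\lfloor W\rfloor$ extra samples with zero wait. The original samples keep their times. Repeating this episode gives a policy with $1\le G_k<2$ whose unlimited-memory VoI is at least $V_\infty-\varepsilon$. From now on, all its samples count as base samples.

Put $s=2b/5\ge1$. For exponential values, $\ell$ is continuous and decreases from $\infty$ to $0$, so we may choose $v$ with $\ell(v)=s$. If $v>\theta$, then $(v-\theta)s\le H(\theta)$. If $v\le\theta$, then $H(v)\le H(\theta)+s\theta$. In both cases,

$$v\le2\theta,\qquad H(v)\le(1+s)\theta .$$

Keep the newest update and a $(v,b-1)$-register, and write $L_k=L_k(v)$. Consider a window $[D_K,D_{K+1})$. For $t$ in this window and $k\le K$,

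$$K-k\le t-D_k<2(K-k)+2 .$$

*Times with $V^*(t)\le v$.* Such a time exists in the window only if $L_k\le2(K-k)+2$ for every $k\le K$. The $L_k$ are i.i.d. and bounded. For all large $K$, this event therefore has probability at most

$$\exp\Big(-\sum_{j\ge1}\mathbb P(L>2j)\Big)\le e^{1-s/2}.$$

The loss accumulated at these times is at most $2v\le 4\theta$.

*Times with $V^*(t)>v$.* By (R1), $V(t)>v$. By (R2), there is no loss unless at least $b$ updates exceed $v$. Let $J_{K,k}$ count the indices $j\le K$ with $j\ne k$ and $L_j>K-j$. By monotonicity of the value functions, the loss accumulated at these times is at most

$$\sum_{k\le K}\mathbf 1\{J_{K,k}\ge b-1\}\int_{K-k}^{K-k+2}[\nu_{i_k}(1+\tau)-v]^+d\tau .$$

In each term, the two factors are independent. The expected integrals sum to at most $2H(v)$. The variable $J_{K,k}$ is a sum of independent indicators with total mean at most $s+1$. Markov's inequality applied to $2^{J_{K,k}}$ gives $\mathbb P(J_{K,k}\ge b-1)\le2^{1-b}e^{s+1}$.

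For large $K$, the expected loss per window is thus at most

$$4\theta e^{1-s/2}+2(1+s)\theta\,2^{1-b}e^{s+1}=O\big(\theta e^{-b/5}\big).$$

Each window has length at least one, and $\theta\le V_\infty$. Letting $\varepsilon\to0$ completes the proof. ∎
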